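\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Loss-free oracle inequalities for sign constrained generalized linear models with Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign constraints can regularize a high-dimensional regression without a tuning parameter, and the resulting estimator is often said to be as efficient as an oracle. For Gaussian designs we prove a direct, finite-sample form of this claim for every convex loss and every noise distribution. The probability that the sign-constrained minimizers exist and all have error above $r$ is at most a weighted sum of the tail probabilities at $r$ of unconstrained estimators with $k$ parameters and the same loss. The weights do not depend on the loss, the noise or the sample size. They decay rapidly once $k$ exceeds a squared local Gaussian width, which is $O(s\log p)$ for $s$ relevant variables out of $p$ under the positive eigenvalue and compatibility conditions. In linear models the error is the prediction error. In single-index models it is the tangent of the angle to the true coefficient, and the bound has one additional term. Wrong signs are allowed, at the price of an omitted variable in the oracle. For correct signs, non-degenerate losses and $r$ small relative to the non-zero coefficients, we obtain an exact identity with an oracle that selects its variables at random. We apply the results to logistic, quantile, Chebyshev and least squares regression.
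\end{abstract}

\section{Introduction}

In many regression problems the number $p$ of explanatory variables exceeds the sample size $n$, while only a small number $s$ of them matter. The usual remedy is a penalty such as that of the Lasso \cite{Tib}, and the quality of the fit then depends on a tuning parameter. When the signs of the coefficients are known, there is a simpler option. After flipping variables so that all signs are positive, one solves
\begin{equation}\label{problem}
\min_{\beta\succeq0}L(X\beta),
\end{equation}
where $X$ is the design matrix and $L$ is an empirical loss. For the squared loss, Meinshausen \cite{Mei} and Slawski and Hein \cite{SH} showed that this attains the rate $s\log p/n$ under a \emph{positive eigenvalue condition} and a compatibility or restricted eigenvalue condition. Koike and Tanoue \cite{KT} extended the result to convex losses with a quadratic margin, including those of logistic and quantile regression.

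The idea behind these works is that sign constraints should make the estimator about as good as an oracle, that is, an unconstrained fit on a short list of variables containing the relevant ones. The oracle's own error does not appear in the bounds, however. The concrete bounds in \cite{KT} are built from a Lipschitz constant and a margin constant, and they need $n\gtrsim s^2\log p$. They do not recover the asymptotic variance of quantile regression, they deteriorate exponentially with the signal strength in logistic regression, and they do not cover losses with non-standard rates.

More is known for Gaussian designs. Without noise, a convex constraint behaves like a subspace whose dimension is a squared Gaussian width \cite{Gor,CRPW,ALMT}. For least squares, this picture was extended to small noise by Oymak, Thrampoulidis and Hassibi \cite{OTH}. Han \cite{Han} treated a fixed noise level and showed in particular that the limiting risk is at most that of such a subspace; this is the result closest to ours. For general losses, exact limits are available in proportional asymptotics under regularity conditions \cite{TAH,AMS}. Finite-sample error bounds have been proved under curvature or Bernstein conditions \cite{Gen,CLL}, and \cite{ZKSSS} bounds a Moreau envelope of the risk by the training error.

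The aim of this paper is to compare the sign-constrained estimator with the oracle itself, assuming only that the loss is convex. Suppose for instance that $y=X\beta^0+\varepsilon$ with $\beta^0\succeq0$, that the rows of $X$ are independent $N(0,\Sigma)$, and that $\varepsilon$ is any noise vector independent of $X$. Let $L$ be any finite convex function of the residuals for which \eqref{problem} has a unique solution $\hat\beta$. We prove that, for all $n$, $p$ and $r>0$,
\begin{equation}\label{intro}
P\big(\|\hat\beta-\beta^0\|_\Sigma>r\big)\le3\sum_{k\ge1}e^{-(\sqrt k-\omega(r))^2/4}\,P(D_{k,0}\ge r).
\end{equation}
Here $D_{k,0}$ is the error of the unconstrained estimator with $k$ Gaussian covariates, the same loss and the same noise, and $\omega(r)$ is a local Gaussian width of the constraint. Tail bounds for classical M-estimators thus carry over to the constrained problem at the same radius $r$, whatever their rate and however they were proved. The theorem also covers wrong signs, and the direction of the estimator in single-index models. It is restricted to Gaussian designs, so it does not contain the fixed-design results of \cite{Mei,SH,KT}.

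The proof counts critical points by the Kac--Rice method \cite{AT}, which has been applied to linear objectives on convex sets in \cite{TLT} and to empirical risks in \cite{MBB,AMS}. We do not evaluate the resulting integral. We write it as a pairing of non-negative factors, one depending on the loss and one on the constraint, and we dominate the constraint's factor by a combination of those of affine subspaces.

Section \ref{sec:setting} describes the models and the oracles. Section \ref{sec:main} proves the comparison and an exact identity for strong signals. Section \ref{sec:appl} treats specific losses, and Section \ref{sec:opt} shows that the total weight in \eqref{intro} has the optimal order in the class of all convex constraints.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\B$ and $\Sp$ for its closed unit ball and unit sphere. We set $\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|$. The relations $\succeq$ and $\succ$ are componentwise, and $X_J$ consists of the columns of $X$ indexed by $J$. The symbols $\gamma$ and $\zeta$ denote a standard Gaussian vector and scalar, and $\varphi$ and $\Phi$ are the density and distribution function of $\zeta$. Universal constants are denoted by $C$. We use Gaussian concentration in the form
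\begin{equation}\label{conc}
Ee^{f(\gamma)}\le e^{Ef(\gamma)+\ell^2/2}\qquad\text{for $\ell$-Lipschitz }f.
\end{equation}

\section{Setting}\label{sec:setting}

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$, where $\Sigma$ is positive definite and $\Sigma_{jj}\le1$. The empirical loss $L$ is a random real-valued function on $\R^n$. Typically $L(f)=\sum_i\ell(f_i,y_i)$, but it need not be a sum. We fix $\beta^0\in\R^p$ and work in one of two models, each with its own error $D$.

\begin{itemize}
\item[(L)] \emph{Linear model.} We have $L(f)=\Lambda(f-X\beta^0)$ for a random function $\Lambda$ independent of $X$. The error is $D(\beta)=\|\beta-\beta^0\|_\Sigma$.
\item[(I)] \emph{Index model.} We have $\beta^0\ne0$, and $L$ is conditionally independent of $X$ given $X\beta^0$. The error $D(\beta)$ is the tangent of the angle between $\Sigma^{1/2}\beta$ and $\Sigma^{1/2}\beta^0$ if $\beta^\top\Sigma\beta^0>0$, and $\infty$ otherwise. We assume $D(\beta)<\infty$ for some $\beta\succeq0$.
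\end{itemize}
Model (I) contains the generalized linear models, and the loss need not match the link.

We now define the oracle with $k\ge0$ parameters and approximation error $b\ge0$. Let $g\in\R^n$ and $Z\in\R^{n\times k}$ have independent standard normal entries, independent of the data.
\begin{itemize}
\item[(L)] The oracle minimizes $\Lambda(bg+Z\theta)$ over $\theta\in\R^k$. The error of $\theta$ is $(b^2+\|\theta\|^2)^{1/2}$.
\item[(I)] With $g_0=X\beta^0/\|\beta^0\|_\Sigma$, the oracle minimizes $L(\alpha(g_0+bg)+Z\theta)$ over $\theta\in\R^k$ and a scale $\alpha\in\R$. The error is $(b^2+\|\theta\|^2/\alpha^2)^{1/2}$ if $\alpha>0$, and $\infty$ otherwise.
\end{itemize}
Let $D_{k,b}$ be the supremum of the errors of the minimizers, with $D_{k,b}=\infty$ if there is none. By rotation invariance, $D_{k,0}$ is distributed as the error of the unconstrained fit on any fixed set $J\supset\supp\beta^0$, where $|J|=k$ in (L) and $|J|=k+1$ in (I). The term $bg$ represents an omitted variable.

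The constraint is described by the closed convex set
\[
K=\{\Sigma^{1/2}(\beta-\beta^0):\beta\succeq0\}\ \text{ in (L)},\qquad
K=\{h\perp u:\Sigma^{-1/2}(u+h)\succeq0\}\ \text{ in (I)},
\]
where $u=\Sigma^{1/2}\beta^0/\|\beta^0\|_\Sigma$. In both models, the coefficient corresponding to $h\in K$ has error $\|h\|$. Let $h^*$ be the point of $K$ nearest to the origin and $\beta^*\succeq0$ the corresponding coefficient. Set
\[
a=\|h^*\|=\min_{\beta\succeq0}D(\beta),\qquad S_*=\supp\beta^*,\qquad s_*=|S_*|.
\]
Thus $a=0$ exactly when the signs are correct. For $r>a$ we define the widths
\[
\omega(r)=\frac{E\max_{h\in K\cap r\B}\ip\gamma h}{\sqrt{r(r-a)}},\qquad
\omega_*=E\max_{h\in\mathcal T\cap\B}\ip\gamma h,\quad\text{where }\mathcal T=\{\Sigma^{1/2}\delta:\delta_{S_*^c}\succeq0\}.
\]
For $h\in K\cap r\B$ we have $h-h^*\in\mathcal T$ and $\|h-h^*\|^2\le r^2-a^2$. Hence
\begin{equation}\label{widths}
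\omega(r)\le\sqrt{1+a/r}\;\omega_*.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The comparison needs only the first of the following two conditions on the loss.

\begin{assumption}[Convexity]\label{convex}
The function $L$ is convex.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{nondeg}
For every $J$ with $|J|<n$, the following holds almost surely. If $L(X\beta)$ has a minimizer $\hat\beta^J$ among the vectors supported in $J$, then this minimizer is unique, exactly one $\psi\in\partial L(X\hat\beta^J)$ satisfies $X_J^\top\psi=0$, and this multiplier $\psi$ is non-zero.
\end{assumption}

Assumption \ref{nondeg} holds for the logistic loss, which is strictly convex with a non-vanishing gradient. If $y$ has a density given $X$, it holds for $\|y-f\|^2$. It then also holds for $L(f)=\max_{v\in Q}\ip v{y-f}$, where $Q$ is a polytope with $0$ in its interior; this includes the check loss and $\|y-f\|_\infty$.

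To see the last claim, note that $-\psi$ maximizes $\ip vy$ over $Q\cap\ker X_J^\top$. So it is almost surely unique, and a non-zero vertex of this section. The smallest face of $Q$ containing it therefore has a direction space $V$ on which $X_J^\top$ is injective. Moreover $\dim V=|J|$, because the kernel almost surely misses all faces of smaller dimension. The residual of any minimizer is orthogonal to $V$, and this determines the minimizer.

The usual conditions on $\Sigma$ serve only to bound the widths.

\begin{definition}
The \emph{positive eigenvalue condition} holds with constant $\tau>0$ if $\|\beta\|_\Sigma\ge\tau\|\beta\|_1$ for all $\beta\succeq0$. The \emph{compatibility condition} holds with constant $\phi_*>0$ if $s_*\|\delta\|_\Sigma^2\ge\phi_*^2\|\delta_{S_*}\|_1^2$ whenever $\|\delta_{S_*^c}\|_1\le(2/\tau)\|\delta_{S_*}\|_1$.
\end{definition}

\begin{lemma}\label{design}
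Let $s_*\ge1$.
\begin{itemize}
\item[(i)] Under both conditions, $\omega_*^2\le18s_*\log(2p)/(\tau\phi_*)^2$.
\item[(ii)] In model (L) with $\beta^0\succeq0$, the positive eigenvalue condition alone gives
\[
\omega(r)\le\tau^{-1}(1+2\|\beta^0\|_1/r)\sqrt{2\log(2p)}.
\]
\item[(iii)] If $\Sigma=(1-\rho)I+\rho\mathbf1\mathbf1^\top$ with $0<\rho<1$, then $\omega_*^2\le2(s_*+1/\rho)\log(p/s_*)+3s_*$.
\end{itemize}
\end{lemma}

\begin{proof}
The arguments are standard; cf.\ \cite{Mei,SH,CRPW}. Let $\delta_{S_*^c}\succeq0$, and let $\delta^\pm$ be the positive and negative parts of $\delta$. Then $\tau\|\delta^+\|_1\le\|\delta\|_\Sigma+\|\delta^-\|_1$. Since $\tau\le1$, it follows that $\tau\|\delta\|_1\le\|\delta\|_\Sigma+2\|\delta^-\|_1$. Also $E\|\Sigma^{1/2}\gamma\|_\infty\le\sqrt{2\log(2p)}$. For $\delta=\beta-\beta^0$ with $\beta\succeq0$ we have $\delta^-\preceq\beta^0$, which gives (ii).

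For (i), let $\|\delta\|_\Sigma\le1$. If $\|\delta_{S_*}\|_1>1$, then $\|\delta_{S_*^c}\|_1\le(2/\tau)\|\delta_{S_*}\|_1$, so $\|\delta_{S_*}\|_1\le\sqrt{s_*}/\phi_*$. The last bound also holds otherwise, because $\phi_*^2\le s_*$. Hence $\|\delta\|_1\le3\sqrt{s_*}/(\tau\phi_*)$.

For (iii), put $\lambda^2=2\log(p/s_*)$. The process $\ip\gamma{\Sigma^{1/2}\delta}$ has the same law as
\[
\sqrt{1-\rho}\sum_j(\gamma_j-\lambda)\delta_j+\big(\zeta+\lambda\sqrt{1/\rho-1}\big)\sqrt\rho\sum_j\delta_j.
\]
The Cauchy--Schwarz inequality gives $\omega_*^2\le s_*(1+\lambda^2)+pE(\zeta-\lambda)_+^2+1+\lambda^2/\rho$, and $E(\zeta-\lambda)_+^2\le e^{-\lambda^2/2}$.
\end{proof}

\subsection{Oracle inequalities}

Let $\mathcal E_r$ be the event that \eqref{problem} has a solution and that every solution $\hat\beta$ satisfies $D(\hat\beta)>r$. Set $\pi_0=0$ in model (L). In model (I), set
\[
\pi_0=P\big(L(\alpha X\beta^*)\ge L(0)\text{ for all }\alpha>0\big),
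\]
the probability that even a one-dimensional fit along $\beta^*$ fails to find the positive sign.

\begin{theorem}\label{main}
Suppose that Assumption \ref{convex} holds. Then, in either model and for every $r>a$,
\begin{equation}\label{mainineq}
P(\mathcal E_r)\le\pi_0+\sum_{k\ge1}w_k\,P\big(D_{k,\sqrt{ar}}\ge r\big),
\end{equation}
where
\begin{equation}\label{wgen}
w_k=20\exp\{-(\sqrt k-\omega(r)-2)_+^2/6\}.
\end{equation}
If $a=0$, one may instead take
\begin{equation}\label{wzero}
w_k=3\exp\{-(\sqrt k-\omega(r))^2/4\}.
\end{equation}
\end{theorem}

\begin{rmk}
The weights depend only on $\Sigma$, $\beta^0$ and $r$. The loss, the noise and $n$ enter the sum only through the oracles. By \eqref{widths} and Lemma \ref{design}(i), the oracles that matter have $O(s_*\log p)$ parameters when $\tau$ and $\phi_*$ are of order one.
\end{rmk}

\begin{rmk}
On the event $\{D_{k,\sqrt{ar}}\ge r\}$, the oracle's squared error exceeds its squared approximation error by at least $r(r-a)\ge(r^2-a^2)/2$. The theorem therefore controls $D(\hat\beta)^2-a^2$, with constant one in front of the approximation error. See Example \ref{ex:ls}.
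\end{rmk}

\begin{rmk}
In model (L) the proof applies to any closed convex constraint, for example an $\ell_1$-ball of any radius. In both models, a design $BX$ with a random $n\times n$ matrix $B$ independent of $X$ is covered by absorbing $B$ into the loss. This allows multivariate $t$ rows and separable serial dependence, with the oracle's design transformed in the same way.
\end{rmk}

We deduce the theorem from a geometric statement. It allows quasi-convex functions, that is, functions with convex sublevel sets, because these arise in model (I).

\begin{proposition}\label{geom}
Let $K\subset\R^d$ be any closed convex set whose point $h^*$ nearest to the origin has norm $a<1$. Put $b=\sqrt a$, $c=\sqrt{1-a}$ and $\omega=c^{-1}E\max_{K\cap\B}\ip\gamma h$. Define $w_k$ as in Theorem \ref{main}, with $\omega$ in place of $\omega(r)$. Let $\Lambda:\R^n\to\R$ be deterministic, continuous and quasi-convex, and let $G$ be an $n\times d$ standard Gaussian matrix. Then the event
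\[
\mathcal E(K)=\Big\{\inf_{h\in K}\Lambda(Gh)<\min_{h\in K\cap\B}\Lambda(Gh)\Big\}
\]
satisfies
\begin{equation}\label{geomineq}
P(\mathcal E(K))\le\sum_{k\ge1}w_kP(\mathcal F_k).
\end{equation}
Here $\mathcal F_k$ is the event that some minimizer of $\Lambda(bg+Z\theta)$ over $\{\theta\in\R^k:\|\theta\|\le c\}$ has norm $c$.
\end{proposition}

We first separate the loss from the constraint. Call a polyhedron $K$ \emph{regular} if it meets the interior of $\B$ and no face has its affine hull at distance exactly $1$ from the origin. Let $A$ be a relatively open face of dimension $j+1$ with direction space $V$, and let $e\in A\cap\Sp$. Regularity gives $e\notin V^\perp$. So $A\cap\Sp$ is a $j$-dimensional manifold with tangent space $T_e=V\cap e^\perp$, and $T_e^\perp=V^\perp\oplus\R e$. Each $\xi$ in $U_e=T_e^\perp\cap e^\perp$ thus determines a unique vector
\[
\nu=\xi+\sigma e\in V^\perp,\qquad\sigma=\ip\nu e.
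\]
Let $\xi$ be standard Gaussian in $U_e$, and let $N_K(e)\subset V^\perp$ be the normal cone of $K$ at $e$. Define a measure $\mu$ on triples $(j,e,\nu)$ by
\[
\int f\,d\mu=\sum_A\frac{j!}{(2\pi)^{j/2}}\int_{A\cap\Sp}E\big[f(j,e,\nu);\,\nu\in N_K(e)\big]\,de,
\]
where $de$ is $j$-dimensional volume. For $i\ge0$ and $x\in\R$, put
\[
M_i^K(x)=\int_{\{j\ge i,\ \sigma<x\}}\frac{(x-\sigma)^{j-i}}{(j-i)!}\,d\mu.
\]
These functions depend only on $K$.

\begin{lemma}\label{separation}
Let $K$ be a regular polyhedron and let $\Lambda$ be convex and $C^2$. Let $z\sim N(0,I_n)$ and $\psi=\nabla\Lambda(z)$. When $\psi\ne0$, let $\Pi$ be the projection onto $\psi^\perp$ and put
\[
x=-\ip z\psi/\|\psi\|,\qquad H=\Pi\,\nabla^2\Lambda(z)\,\Pi/\|\psi\|.
\]
Write $\tr_iH\ge0$ for the $i$th elementary symmetric function of the eigenvalues of $H$. Then
\begin{equation}\label{sep}
P(\mathcal E(K))=E\Big[\sum_{i\ge0}\tr_iH\cdot M_i^K(x);\ \psi\ne0\Big].
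\end{equation}
Moreover, for every Borel function $f\ge0$ on $\R^d$,
\begin{equation}\label{linear}
Ef(\gamma)\ge\int\!\!\int_0^\infty f(\lambda e+\nu)\,\frac{\lambda^j}{j!}\,\varphi(\lambda+\sigma)\,d\lambda\,d\mu.
\end{equation}
\end{lemma}

\begin{proof}
Put $F(h)=\Lambda(Gh)$. We claim that the indicator of $\mathcal E(K)$ equals the number of points $e\in K\cap\Sp$ such that
\begin{equation}\label{kkt}
-\nabla F(e)\in\lambda e+N_K(e)\quad\text{for some }\lambda>0.
\end{equation}
On $\mathcal E(K)$, a minimizer over $K\cap\B$ is such a point by the Karush--Kuhn--Tucker conditions. Conversely, \eqref{kkt} gives $F(h)-F(e)\ge\lambda\ip e{e-h}>0$ for all other $h\in K\cap\B$, so $e$ is the only minimizer over $K\cap\B$. It is not a minimizer over $K$, because $e\notin V^\perp$ gives $\nabla F(e)$ a non-zero component along its face. This proves the claim. It also shows that $\nabla\Lambda(Ge)\ne0$ under \eqref{kkt}.

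Fix a face $A$. For $e\in A\cap\Sp$, let $z=Ge$, and let $G_1$ and $G_2$ be the restrictions of $G$ to $T_e$ and $U_e$. These are independent and standard Gaussian. In a local orthonormal frame, the gradient of $F$ on $A\cap\Sp$ is $Y(G,e)=G_1^\top\psi\in\R^j$. It is $C^1$ in $(G,e)$. Given $z$ with $\psi\ne0$, it has the density $p_z$ of $N(0,\|\psi\|^2I_j)$.

Let $f(G,e)$ be continuous, with compact support in the open set where $\psi\ne0$ and $\partial_eY$ is invertible. For $j\ge1$, the area formula gives, for almost every $v\in\R^j$,
\begin{equation}\label{kr}
E\sum_{e:\,Y=v}f(G,e)=\int_{A\cap\Sp}E\Big[p_z(v)\,E\big(f\,|\det\partial_eY|\ \big|\ z,\,Y=v\big)\Big]\,de.
\end{equation}
Both sides are continuous in $v$. For the left side, a partition of unity reduces to the case where $f$ is supported in a product neighbourhood on which every $Y(G,\cdot)$ is a diffeomorphism. The sum then has at most one term, which is bounded and continuous in $v$. For the right side, $\|\psi\|$ is bounded below on the support of $f$, and conditioning replaces $G_1$ by $\Pi G_1+\psi v^\top/\|\psi\|^2$, so dominated convergence applies. Hence \eqref{kr} holds at $v=0$. Both sides define Radon measures, so it extends to all Borel $f\ge0$ on the same open set. For $j=0$ the formula is trivial.

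Given $z$ and $Y=0$, the vector $\xi=-G_2^\top\psi/\|\psi\|$ is standard Gaussian in $U_e$ and independent of $G_1$. Moreover
\[
-\nabla F(e)/\|\psi\|=xe+\xi=(x-\sigma)e+\nu.
\]
So \eqref{kkt} holds exactly when $Y=0$, $\nu\in N_K(e)$ and $x>\sigma$, and then $\lambda=\|\psi\|(x-\sigma)$. At such a point, $\partial_eY$ is the Hessian of the Lagrangian on $T_e$:
\[
\partial_eY=\|\psi\|\big\{G_1^\top HG_1+(x-\sigma)I_j\big\},
\]
which is positive definite. Since $H=\Pi H\Pi$, the conditioning does not change the law of $G_1^\top HG_1$. By the Cauchy--Binet formula, each of its principal minors of order $i$ has mean $i!\tr_iH$. Averaging over $G_1$ therefore gives
\[
p_z(0)\,E\det\partial_eY=\frac{j!}{(2\pi)^{j/2}}\sum_{i=0}^j\tr_iH\,\frac{(x-\sigma)^{j-i}}{(j-i)!}.
\]
Summing \eqref{kr} over the faces yields \eqref{sep}.

For \eqref{linear}, take $n=1$, $\Lambda(z)=-z$ and $G=\gamma^\top$, and give the counted point the weight $f(\gamma)$. Then $H=0$, $x=z$ and $\gamma=(x-\sigma)e+\nu$. The same calculation shows that the right side of \eqref{linear} equals $E[f(\gamma);\mathcal E(K)]$.
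\end{proof}

\begin{proof}[\bfseries\upshape Proof of Proposition \ref{geom}]
\emph{Step 1: domination of the constraint's factors.} Let $K$ be a regular polyhedron, and let $\Lambda$ be convex and $C^2$. The oracle corresponds to the regular polyhedron $K_k=\{b\}\times\R^k$, and $\mathcal E(K_k)\subset\mathcal F_k$.

Put $m_k=\int_0^\infty v^ke^{-v^2/2}dv$ and $f_k(v)=v^ke^{-v^2/2}/m_k$. We have $m_{k-1}m_k=(k-1)!\sqrt{\pi/2}$, and the unit sphere of $\R^k$ has volume $(2\pi)^{k/2}/m_{k-1}$. The set $K_k\cap\Sp$ is a sphere of radius $c$ and dimension $j=k-1$. So the measure $\mu$ of $K_k$ has total mass $2m_kc^{k-1}$. If $\nu$ is $v$ times the first basis vector, then $\|\xi\|=c|v|$ and $\sigma=bv$. Thus $\sigma$ is distributed as $b\zeta/c$, and for $k>i$
\[
M_i^{K_k}(x)=2m_kc^{k-1}E\Big[\frac{(x-b\zeta/c)^{k-1-i}}{(k-1-i)!};\ b\zeta<cx\Big].
\]
Summing the exponential series and shifting $\zeta$, we get for $t>0$
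\begin{equation}\label{kernel}
c\sum_{k\ge1}f_k(t/c)\,M_i^{K_k}(x)=2t^{i+1}e^{tx-t^2/2}\,P(b\zeta<cx+at/c).
\end{equation}

Now regard
\[
t=\max_{h\in K\cap\B}\ip\gamma{h-h^*},\qquad y=\ip\gamma{h^*}
\]
as functions of $\gamma$. Put $\kappa(y)=\Phi(cy/b)$ if $a>0$, and $\kappa=1$ if $a=0$. Define
\[
w_k^0=c\,E\Big[\frac{f_k(t/c)}{\varphi(y)\kappa(y)}\Big].
\]
We claim that
\begin{equation}\label{dom}
M_i^K(x)\le\sum_{k\ge1}w_k^0M_i^{K_k}(x)\qquad\text{for all $i$ and $x$}.
\end{equation}
By \eqref{sep}, this implies $P(\mathcal E(K))\le\sum_kw_k^0P(\mathcal E(K_k))$.

To prove the claim, take $\gamma=\lambda e+\nu$ as in \eqref{linear}. Then $e$ maximizes $\ip\gamma\cdot$ over $K\cap\B$, so
\[
t+y=\lambda+\sigma,\qquad t=\lambda\ip e{e-h^*}+\ip\nu{e-h^*}.
\]
As a function of $\lambda$, $t$ is affine, with slope at least $c^2$ and non-negative intercept. This has two consequences. First, $t\lambda$ increases from $0$ to $\infty$, with derivative at most $2t$. Second, $\lambda\le t/c^2$, so $x>\sigma$ implies $cx+at/c>cy$. In that case the probability in \eqref{kernel} is at least $\kappa(y)$. We also have
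\[
e^{tx-t^2/2}\,\varphi(\lambda+\sigma)/\varphi(y)=e^{t(x-\sigma)}e^{-t\lambda}.
\]
Hence \eqref{kernel} and \eqref{linear} give
\begin{align*}
\sum_kw_k^0M_i^{K_k}(x)
&\ge\int_{\{\sigma<x\}}\int_0^\infty2t^{i+1}e^{t(x-\sigma)}e^{-t\lambda}\frac{\lambda^j}{j!}\,d\lambda\,d\mu\\
&\ge\int_{\{j\ge i,\ \sigma<x\}}\frac{(x-\sigma)^{j-i}}{(j-i)!}\int_0^\infty\frac{(t\lambda)^j}{j!}e^{-t\lambda}\,2t\,d\lambda\,d\mu.
\end{align*}
In the second line we kept only the term of order $j-i$ in the series of $e^{t(x-\sigma)}$. The inner integral is at least $\int_0^\infty v^je^{-v}dv/j!=1$. This proves \eqref{dom}.

\emph{Step 2: the weights.} The function $\log f_k$ is maximal at $\sqrt k$. Its second derivative is at most $-1$ everywhere and at least $-2$ on $[\sqrt k,\infty)$. Since $f_k$ is a density, $f_k(\sqrt k)\le2/\sqrt\pi$. Therefore, for every $\vartheta\in\R$,
\begin{equation}\label{chi}
\sqrt{2\pi}f_k(v)\le3e^{-(v-\sqrt k)^2/2}\le3e^{\vartheta(v-\sqrt k)+\vartheta^2/2}.
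\end{equation}
If $a=0$, then $t$ is $1$-Lipschitz with mean $\omega$. By \eqref{conc}, $w_k^0\le3e^{\vartheta(\omega-\sqrt k)+\vartheta^2}$, and optimizing in $\vartheta$ gives \eqref{wzero}. This is smaller than \eqref{wgen}.

If $a>0$, choose coordinates with $h^*=(a,0)$, $h=(h_1,h')$ and $\gamma=(\zeta,\gamma')$. The bound $1/\Phi(v)\le2e^{v^2/2+|v|}$ gives
\[
\frac{c\,\varphi(\zeta)}{\varphi(a\zeta)\Phi(bc\zeta)}\le2\sqrt{2\pi}\,e^{c|\zeta|}\,c\,\varphi(c\zeta).
\]
After the substitution $c\zeta\mapsto\zeta$, we obtain $w_k^0\le2\sqrt{2\pi}E[e^{|\zeta|}f_k(W)]$, where
\[
W=\max_{h\in K\cap\B}\big\{\zeta\,\eta(h)+\ip{\gamma'}{h'}/c\big\},\qquad\eta(h)=(h_1-a)/c^2.
\]
On $K\cap\B$ we have $a\le h_1\le1$. So $0\le\eta\le1$ and $\|h'\|^2\le2(1-h_1)=2c^2(1-\eta)$. Hence $W$ is $\sqrt2$-Lipschitz. By Jensen's inequality, $EW\le E\zeta_++\omega\le\omega+1/2$. For $\vartheta\ge0$, we use \eqref{chi} and apply \eqref{conc} to $\pm\zeta+\vartheta W$. This gives
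\[
w_k^0\le12\sqrt e\,\exp\{\vartheta(\omega+2-\sqrt k)+3\vartheta^2/2\},
\]
and optimizing in $\vartheta$ gives \eqref{wgen}.

\emph{Step 3: general $K$.} Keep $\Lambda$ convex and $C^2$. Take the convex hull of $h^*$ and the first $l$ points of a dense sequence in $K$, and shrink it towards $h^*$ by a factor in $(1-1/l,1)$. Call the result $K^{(l)}$. The squared distance from the origin to the affine hull of a face is a polynomial of degree at most two in the factor, and it is less than $1$ at factor $0$. So we may choose the factor to make $K^{(l)}$ regular. The nearest point of $K^{(l)}$ is still $h^*$, its width converges to $\omega$, and $\mathcal E(K)\subset\liminf_l\mathcal E(K^{(l)})$. Fatou's lemma and dominated convergence give \eqref{geomineq}.

\emph{Step 4: general $\Lambda$.} We approximate the ordering induced by $\Lambda$, as in \cite{Kan}. For each $m$ we construct a convex $C^2$ function $\Lambda_m$ such that, for $z,z'\in m\B$,
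\begin{equation}\label{order}
\Lambda(z)\ge\Lambda(z')+2/m\quad\Longrightarrow\quad\Lambda_m(z)>\Lambda_m(z').
\end{equation}
Take levels $\ell_1<\dots<\ell_N$ with spacing $1/m$, where $\ell_1=\min_{m\B}\Lambda$ and $\ell_N\ge\max_{m\B}\Lambda$. Write $\{\Lambda\le\ell_i\}$ as a countable intersection of half-spaces $\{\ip{u_l}z\le v_l\}$ with $\|u_l\|=1$. The function
\[
\Theta_i(z)=\sum_l2^{-l}(1+|v_l|)^{-3}(\ip{u_l}z-v_l)_+^3
\]
is convex and $C^2$, and it vanishes exactly on this set. Choose $A_i>0$ successively so that $A_i\Theta_i>\max_{m\B}\sum_{l<i}A_l\Theta_l$ on the compact set $m\B\cap\{\Lambda\ge\ell_i+1/m\}$. Then $\Lambda_m=\sum_iA_i\Theta_i$ satisfies \eqref{order}, as one sees by taking the least $i$ with $\ell_i\ge\Lambda(z')$.

By \eqref{order}, if $\mathcal E(K)$ occurs for $\Lambda$, it occurs for $\Lambda_m$ for all large $m$. If $\mathcal F_k$ occurs for infinitely many $\Lambda_m$, then a limit point of the corresponding minimizers shows that it occurs for $\Lambda$. Since $\sum_kw_k<\infty$, Fatou's lemma and its reverse form complete the proof.
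\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{main}]
We apply Proposition \ref{geom} to $K/r$, with the loss rescaled accordingly. In the original scale, the ball has radius $r$, the oracle has offset $b=\sqrt{ar}$, and the width is $\omega(r)$.

In model (L), condition on $\Lambda$ and take $G=X\Sigma^{-1/2}$. Then $\mathcal E_r$ implies the event on the left of \eqref{geomineq}. If $D_{k,b}<r$, the oracle's minimizers over the ball are its global minimizers, and they lie in the interior. So $\mathcal F_k$ fails, and \eqref{mainineq} follows.

In model (I), write $X\Sigma^{-1/2}=g_0u^\top+G$. Here $G$ is standard Gaussian on $u^\perp$ and independent of $(g_0,L)$, on which we condition. For $A>0$, put
\[
\Lambda_A(z)=\min_{0\le\alpha\le A}L(\alpha(g_0+z)).
\]
This function is continuous and at most $L(0)$. For $\ell<L(0)$, its sublevel set is the translate by $-g_0$ of the convex set $\bigcup_{v\ge1/A}v\{L\le\ell\}$. So it is quasi-convex.

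Suppose that $\mathcal E_r$ occurs and that $L(\alpha X\beta^*)<L(0)$ for some $\alpha>0$. We use the coordinates $\Sigma^{1/2}\beta$. For large $A$, a minimizer of the loss over
\[
\{\alpha(u+h):0\le\alpha\le A,\ h\in K\cap r\B\}
\]
is non-zero. It thus has error at most $r$ and does not solve \eqref{problem}. Moving it slightly towards a fixed solution lowers the loss and, for large $A$, keeps its component along $u$ in $(0,A]$. Hence the event on the left of \eqref{geomineq} occurs for $\Lambda_A$ for all large $A$.

Suppose next that $D_{k,b}<r$. For large $A$, the minimum of $\Lambda_A(bg+Z\theta)$ over $b^2+\|\theta\|^2\le r^2$ equals the oracle's minimal loss. A minimizer on the boundary would give an oracle solution with error $r$ or $\infty$. So $\mathcal F_k$ fails for all large $A$. Letting $A\to\infty$ as in Step 4 proves \eqref{mainineq}.
\end{proof}

\subsection{An oracle identity}

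For strong signals the comparison can be made exact. Let $\beta^0\succeq0$, and set
\[
r_*=\inf\{D(\beta):\beta\in\R^p,\ \beta_j\le0\text{ for some }j\in S_*\}.
\]
In model (L), $r_*=\min_{j\in S_*}\beta^0_j/\sqrt{(\Sigma^{-1})_{jj}}$. Draw $\gamma$ independently of the data, write its projection onto $\mathcal T$ as $\Pi_{\mathcal T}\gamma=\Sigma^{1/2}\delta$, and put $\mathcal J=S_*\cup\supp\delta$. The law of this random set depends only on $\Sigma$ and $S_*$.

\begin{theorem}\label{identity}
Suppose that $\beta^0\succeq0$ and that Assumptions \ref{convex}--\ref{nondeg} hold.
\begin{itemize}
\item[(a)] For $|J|<n$, $r<r_*$ and every measurable set $\mathcal B$,
\begin{multline*}
P\big(\supp\hat\beta=J,\ D(\hat\beta)\le r,\ (L,X\hat\beta)\in\mathcal B\big)\\
=P(\mathcal J=J)\,P\big(D(\hat\beta^J)\le r,\ (L,X\hat\beta^J)\in\mathcal B\big).
\end{multline*}
Each event includes the existence of a minimizer with the stated properties.
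\item[(b)] Problem \eqref{problem} has exactly one solution with probability at least $P(|\mathcal J|<n,\ \hat\beta^{\mathcal J}\text{ exists})$.
\end{itemize}
\end{theorem}

\begin{rmk}
Within radius $r_*$, the fit and its error behave as if the variables had been selected without looking at the data. The selection probabilities are the same for all losses covered by the theorem. The proof adapts the chi-bar-squared argument for Gaussian means \cite{Kud}, with the symmetry of the design replacing that of the noise.
\end{rmk}

\begin{rmk}
The law of $|\mathcal J|$ is given by the intrinsic volumes of $\mathcal T$, and $\|\Pi_{\mathcal T}\gamma\|^2$ is $\chi^2_{|\mathcal J|}$ given $\mathcal J$; see \cite{ALMT}. Also, $\|\Pi_{\mathcal T}\gamma\|$ is $1$-Lipschitz with mean $\omega_*$. Hence $\omega_*^2\le E|\mathcal J|\le\omega_*^2+1$. In model (L) we have $\omega(r)=\omega_*$ for $r<r_*$, so the weights \eqref{wzero} are then centred at the correct dimension. Since the median of $\chi_k^2$ exceeds $k-1$, we also get
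\begin{equation}\label{tail}
P(|\mathcal J|>m)\le2e^{-t}\qquad\text{for integers }m\ge(\omega_*+\sqrt{2t})^2.
\end{equation}
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{identity}]
Both sides of (a) vanish unless $J\supset S_*$, so fix such a set with $|J|<n$. Consider the relaxed problem in which only $\beta_{S_*^c}\succeq0$ is imposed. Let $\Omega_J$ be the event that it has a solution $\beta$ with $S_*\cup\supp\beta=J$. By the optimality conditions and Assumption \ref{nondeg}, up to a null set,
\[
\Omega_J=\{\hat\beta^J\text{ exists},\ \hat\beta^J_{J\setminus S_*}\succ0,\ X_{J^c}^\top\psi\succeq0\}.
\]

Decompose $\R^p=V_0\oplus V_1\oplus V_2$ orthogonally, where $V_0$ and $V_0\oplus V_1$ are spanned by the columns of $\Sigma^{1/2}$ in $S_*$ and in $J$, respectively. Split $X\Sigma^{-1/2}=(G_0,G_1,G_2)$, $\gamma=(\gamma_0,\gamma_1,\gamma_2)$ and $\Sigma^{1/2}\hat\beta^J=(\theta_0,\theta_1,0)$ accordingly. In both models, $G_1$, $G_2$ and $(L,G_0)$ are independent. There are fixed cones $C_1\subset V_1$ and $C_2\subset V_2$ such that
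\[
\Omega_J=\{\hat\beta^J\text{ exists},\ \theta_1\in C_1,\ -G_2^\top\psi\in C_2\}.
\]
The optimality conditions for the projection give $\{\mathcal J=J\}=\{\gamma_1\in C_1,\gamma_2\in C_2\}$, with the same cones.

The multiplier $\psi$ is a function of $(L,G_0,G_1)$. So $-G_2^\top\psi/\|\psi\|$ is conditionally standard Gaussian. If $J\ne S_*$, then $\theta_1\ne0$ almost surely. Indeed, if $\theta_1=0$, then $\psi$ equals the multiplier for $S_*$, which is non-zero and independent of $G_1$, and yet $G_1^\top\psi=0$.

Multiplying $G_1$ on the right by an orthogonal matrix preserves its law and rotates $\theta_1$. It affects neither the existence of $\hat\beta^J$ nor the triple $(L,X\hat\beta^J,D(\hat\beta^J))$. Given existence and this triple, the direction of $\theta_1$ is therefore uniform, and $\Omega_J$ has conditional probability $P(\mathcal J=J)$.

A vector with error below $r_*$ is positive on $S_*$. By convexity, it solves \eqref{problem} if and only if it solves the relaxed problem. This proves (a).

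On $\Omega_J$ we almost surely have $X_{J^c}^\top\psi\succ0$. Since
\[
L(X\beta)\ge L(X\hat\beta^J)+\psi^\top X_{J^c}\beta_{J^c},
\]
the relaxed problem then has the unique solution $\hat\beta^J$. So the events $\Omega_J$ are almost surely disjoint. On each of them the relaxed problem has bounded sublevel sets, and hence \eqref{problem} has a solution.

Take a solution whose support $J'$ contains the supports of all solutions. It minimizes the loss without constraints on $J'$. If $|J'|\ge n$, then $X_{J'}$ has rank $n$, so this solution attains $\inf L$. Then $\hat\beta^J$ also attains $\inf L$, and $0$ is a multiplier, contrary to Assumption \ref{nondeg}. Thus $|J'|<n$, and the same assumption gives uniqueness. Summing $P(\Omega_J)$ over $J$ proves (b).
\end{proof}

\section{Application to specific loss functions}\label{sec:appl}

The following form of our results is convenient when tail bounds for the oracle are available.

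\begin{theorem}\label{transfer}
Suppose that Assumption \ref{convex} holds. Let $r>a$ and $t\ge1$, and let $m$ be an integer with $m\ge(\sqrt{1+a/r}\,\omega_*+2+\sqrt{6t})^2$. Put $\eta=\max_{0\le k\le m}P(D_{k,\sqrt{ar}}\ge r)$. Then
\[
P(\mathcal E_r)\le\pi_0+20m(\eta+e^{-t}).
\]
Suppose further that $\beta^0\succeq0$, $m<n$ and Assumption \ref{nondeg} holds. Then, with probability at least $1-22m(\eta+e^{-t})$, problem \eqref{problem} has a unique solution and $D(\hat\beta)\le r$.
\end{theorem}

\begin{proof}
Put $v=\sqrt{1+a/r}\,\omega_*+2$. By \eqref{widths} and comparison with an integral,
\[
\sum_{k>m}w_k\le20\int_{\sqrt{6t}}^\infty2(x+v)e^{-x^2/6}dx\le20(6+\sqrt6v)e^{-t}\le20me^{-t}.
\]
Since $w_k\le20$, Theorem \ref{main} gives the first claim. For the second, note that $\pi_0\le P(D_{0,0}=\infty)\le\eta$. By Theorem \ref{identity}(b) and \eqref{tail}, existence or uniqueness fails with probability at most $\eta+2e^{-t}$.
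\end{proof}

In the non-asymptotic examples below, $t\ge1$ and we apply the theorem with $C(\omega_*^2+t)$ in place of $t$. Then $m$ is of order $\omega_*^2+t$, and the factor $m$ is absorbed. The signs are correct except in the last example. We write $z_i$ for the rows of $Z$.

\begin{example}[Logistic regression]
Let $P(y_i=1\mid X)=1/(1+e^{-(X\beta^0)_i})$, independently over $i$, and use the logistic loss. Suppose that $R=\|\beta^0\|_\Sigma\ge3$. Chardon, Lerasle and Mourtada \cite{CLM} proved the following for the well-specified Gaussian model in dimension $d$. If $n\ge CR(d+t)$, then with probability at least $1-e^{-t}$ the maximum likelihood estimator exists and has excess risk at most $C(d+t)/n$.

To convert this into an angle, consider the region $|\alpha-R|\le R/2$, $\|\theta\|\le1$. Restrict the expectation defining the Hessian of the risk to $\{|g_{0i}|\le1/R,\ |z_i^\top\theta|\le1\}$. This shows that the Hessian dominates $C^{-1}\mathrm{diag}(R^{-3},R^{-1}I_k)$ on the region. By convexity, a point with excess risk $\Delta\le1/(CR)$ lies in the region and satisfies $\|\theta\|^2/\alpha^2\le C\Delta/R$.

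Theorem \ref{transfer} now applies. If $n\ge CR(\omega_*^2+t)$, then with probability at least $1-e^{-t}$ the sign-constrained estimator exists, is unique, and satisfies
\[
D(\hat\beta)\le C\sqrt{\frac{\omega_*^2+t}{nR}}.
\]
Under the conditions of Lemma \ref{design}(i), with $\tau$ and $\phi_*$ of order one, the required sample size is of order $R(s_*\log p+t)$.
\end{example}

\begin{example}[Quantile regression]
Let $y=X\beta^0+\varepsilon$ and use the check loss at level $q$. Let the errors be i.i.d.\ with a fixed density $f_\varepsilon$ that is continuous and positive at $0$, and let $P(\varepsilon_i<0)=q$. Suppose that $\bar\omega\ge\omega_*$, $\bar\omega\to\infty$ and $\bar\omega^2/n\to0$. Then
\begin{equation}\label{quantile}
\|\hat\beta-\beta^0\|_\Sigma^2\le(1+o_P(1))\,\frac{q(1-q)}{f_\varepsilon(0)^2}\,\frac{\bar\omega^2}n.
\end{equation}

To prove this, take $t=\bar\omega$ and $m=(1+o(1))\bar\omega^2$. Fix $\epsilon>0$, and put $v=\sqrt{q(1-q)nm}$ and $r=(1+3\epsilon)v/(nf_\varepsilon(0))$. Suppose that an oracle solution with $k\le m$ has norm at least $r$ and direction $e$. The left derivative of the loss along this ray at $r$ is then non-positive, so
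\[
\sum_i|z_i^\top e|\,1\{\varepsilon_i\text{ is strictly between }0\text{ and }rz_i^\top e\}\le\Big\|\sum_i(q-1\{\varepsilon_i<0\})z_i\Big\|.
\]
The right side is at most $(1+\epsilon)v$, except with probability exponentially small in $m$.

On the left, keep only the terms with $|z_i^\top e|\le M$. For a large fixed $M$, the mean of this sum is eventually at least $(1+2\epsilon)v$. The summands form a VC-subgraph class of index $O(m)$, with envelope $M1\{|\varepsilon_i|\le Mr\}$. By \cite[Theorems 2.6.7 and 2.14.1]{VW} and Talagrand's inequality, the sum is within $O(\sqrt{nrm}+m)=o(v)$ of its mean, uniformly in $e$, with probability at least $1-e^{-m}$. Hence $m\eta\to0$, and Theorem \ref{transfer} gives \eqref{quantile}.

For median regression with standard Laplace errors and the design of Lemma \ref{design}(iii), the bound is $(2+o_P(1))s_*\log(p/s_*)/n$. Here $\rho$ is fixed, $s_*\to\infty$, $p/s_*\to\infty$ and $s_*\log(p/s_*)=o(n)$.
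\end{example}

\begin{example}[Chebyshev regression]
Let the errors be i.i.d.\ uniform on $[-1,1]$, and let $L(f)=\|y-f\|_\infty$. Every oracle solution lies in the convex set $\{\theta:\|\varepsilon-Z\theta\|_\infty\le1\}$, which contains $0$. For $r\le1$, put $I=\{i:\varepsilon_i>1-r/2\}$. Then $D_{k,0}<r$ as soon as every unit vector $e$ has $z_i^\top e<-1/2$ for some $i\in I$. By the Vapnik--Chervonenkis inequality for half-spaces, this has conditional probability at least $1-e^{-t}$ when $|I|\ge C(k+t)$. The size $|I|$ is binomial with mean $nr/4$. So if $n\ge C(\omega_*^2+t)$, Theorem \ref{transfer} gives, with probability at least $1-e^{-t}$,
\[
\|\hat\beta-\beta^0\|_\Sigma\le C\,\frac{\omega_*^2+t}n.
\]
The constrained estimator thus inherits the oracle's non-standard rate $1/n$.
\end{example}

\begin{example}[Least squares with wrong signs]\label{ex:ls}
Let $\beta^0$ be arbitrary, let $\varepsilon\sim N(0,\sigma_\varepsilon^2I)$ with $\sigma_\varepsilon>0$, and use the squared loss. For $k\le n$, $D_{k,b}^2$ is distributed as $b^2+(\sigma_\varepsilon^2+b^2)\chi^2_k/\chi^2_{n-k+1}$, with independent chi-squared variables. Let $v=C(\omega_*^2+t)/n\le1/4$ and $r^2=a^2+4v(\sigma_\varepsilon^2+a^2)$. Then $r(r-a)\ge v(\sigma_\varepsilon^2+ar)$, so $D_{k,\sqrt{ar}}\ge r$ forces $\chi^2_k/\chi^2_{n-k+1}\ge v$. By Theorem \ref{transfer}, with probability at least $1-e^{-t}$ there is a solution with
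\[
\|\hat\beta-\beta^0\|_\Sigma^2\le\min_{\beta\succeq0}\|\beta-\beta^0\|_\Sigma^2+C(\sigma_\varepsilon^2+a^2)\frac{\omega_*^2+t}n.
\]
\end{example}

\section{Optimality of the weights}\label{sec:opt}

The weights \eqref{wzero} sum to $O(1+\omega)$. One might hope to replace them by a probability distribution, which would give a stochastic ordering. In the generality of Proposition \ref{geom} this is impossible.

\begin{theorem}\label{optimal}
Let $K=\{h\in\R^d:h\succeq0,\ \|h\|_1\le2\}$, for which $a=0$ and $\omega\asymp\sqrt{\log d}$. Suppose that weights $w_k\ge0$ make \eqref{geomineq} true for this $K$, every $n$ and every convex $\Lambda$. Then $\sum_kw_k\ge\omega/C$ if $d$ is large enough.
\end{theorem}

\begin{proof}
We may assume that $\sum_kw_k<\infty$. Let $\gamma$ be the first row of $G$ and put $W=\max_{K\cap\B}\ip\gamma h$. With probability tending to one, $W/2$ lies between the fourth largest and the largest coordinate of $\gamma$. By the classical limit theorem for Gaussian order statistics, there are $\epsilon=C/\sqrt{\log d}$ and $x_0>\epsilon$ with $P(|W-x_0|<\epsilon)\ge1/2$. For $M>0$, consider the convex function
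\[
\Lambda(z)=-z_1+\tfrac12\big\{M(\|z\|/\sqrt n-1)+|z_1-x_0|-\epsilon\big\}_+.
\]
As $n\to\infty$, $\Lambda(Gh)$ converges almost surely and locally uniformly to
\[
F(h)=-\ip\gamma h+\tfrac12\big\{M(\|h\|-1)+|\ip\gamma h-x_0|-\epsilon\big\}_+.
\]

Suppose that $|W-x_0|<\epsilon$. On $K\cap\B$ we have $F\ge-W$. The maximum of $\ip\gamma\cdot$ over $K$ is almost surely attained only at a vertex of norm $2$. Moving the maximizer over $K\cap\B$ slightly towards this vertex gives $F<-W$. So $\mathcal E(K)$ occurs for all large $n$.

For the oracle, the same limit holds with $\gamma\in\R^k$. The function $F$ decreases strictly in $\ip\gamma h$, so its minimizer on the unit sphere is $\gamma/\|\gamma\|$. If $|\,\|\gamma\|-x_0|>\epsilon$ and $\|\gamma\|<M/3$, the radial derivative there is positive. Then $\mathcal F_k$ fails for all large $n$.

The densities of $\chi_k$ are bounded uniformly in $k$. Letting $n\to\infty$ and then $M\to\infty$ in \eqref{geomineq} gives $1/2\le C\epsilon\sum_kw_k$.
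\end{proof}

The set in Theorem \ref{optimal} is a simplex. We do not know whether smaller weights are possible for pure sign constraints in model (L).

\section{Conclusion}

For Gaussian designs, we have bounded the error distribution of sign-constrained estimation by those of classical unconstrained estimators, in finite samples and for every convex loss. The covariance and the signal determine how many parameters the oracle has, and the positive eigenvalue and compatibility conditions serve only to keep this number small. The loss and the noise determine how well the oracle performs. For correct signs, non-degenerate losses and errors below $r_*$, the comparison is an identity.

Two restrictions remain. The proofs rely on Gaussian rotation invariance, and in index models the inequality controls the direction of the estimator but not its length.

\end{document}
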